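# Sharp Limits of Moment Balancing for Globally Efficient Inference of Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Summary**. Calibration estimators of average treatment effects balance a growing number of covariate moments exactly. Under unconfoundedness and strict overlap, we determine how many moments can be balanced and when this yields semiparametric efficiency. For every covariate distribution with a density bounded below on some cube, there is a dichotomy. If the maximal leverage of polynomials grows like a power of their degree, calibration is efficient for all sufficiently smooth nuisance functions. Otherwise, as for every unbounded distribution, no distance and no outcome-free choice of degree guarantees any polynomial rate, even for infinitely smooth nuisance functions. For a density bounded above and below on an $r$-dimensional box, non-negative weights can balance the first $K$ moments with probability tending to one if and only if $K=o(N^{1/2})$. Within this range, some deterministic increasing $K$ is efficient for all propensity scores of smoothness $s$ and regressions of smoothness $t$ if and only if $s+t>r$; for distances of subquadratic growth, sufficiency also assumes $s>r/2$. For normal and standard lognormal covariates, the largest degree that non-negative weights can balance is asymptotic to $\log N$ and $(2\log N)^{1/2}$, respectively.

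*Keywords*: Calibration; Christoffel function; Covariate balance; Global semiparametric efficiency; Moment problem.

## 1. Introduction

A common way to adjust for confounding is to reweight the treated and the controls until their covariate moments agree with those of the whole sample. The weights are chosen to be as uniform as possible, without looking at outcomes (Deville and Särndal; 1992; Hainmueller; 2012; Zubizarreta; 2015). Chan et al. (2016) gave this practice a nonparametric justification. They showed that a broad class of calibration estimators is semiparametrically efficient when the number $K$ of moments grows with the sample size $N$. Their theorem concerns covariates on an $r$-dimensional box. It requires $K=O(N^\nu)$ with $\nu<1/11$, a propensity score of smoothness $s>13r$, and outcome regressions of smoothness $t>3r/2$.

Further sufficient conditions were given by Wang and Zubizarreta (2020), Ai et al. (2021) and Fan et al. (2021). For the quadratic distance, calibration coincides with series imputation, whose remainder involves a product of approximation errors (Newey and Robins; 2018; Han and Ding; 2026). Such analyses restrict the supremum norm of the basis, following Newey (1997). Other methods have their own theory (Hirshberg and Wager; 2021). In particular, higher-order influence functions attain efficiency when $s+t>r/2$ (Liu et al.; 2017), and no method is uniformly root-$N$ consistent below this threshold (Robins et al.; 2009).

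These results do not say what moment balancing itself requires. Compact support, slow growth of $K$ and high smoothness could all be artefacts of proof. The question is relevant in practice: both simulation designs of Chan et al. (2016) have unbounded covariates.

We give three answers, under the assumptions of Section 2.1.

First, a single index of the covariate distribution determines which powers of $N$ can be used as the degree. Calibration is efficient for all sufficiently smooth nuisance functions exactly when this index is finite. The usual polynomial bound on the basis is therefore necessary.

Second, we find the exact conditions for a density bounded above and below on a box. Non-negative weights exist with probability tending to one exactly when $K=o(N^{1/2})$. For deterministic $K$ in this range, the smoothness threshold is $s+t>r$. Sufficiency holds for distances of quadratic growth, and for exponential tilting and empirical likelihood when also $s>r/2$. Its proof does not require the weights to converge uniformly.

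Third, we find the leading constant in the largest degree that non-negative weights can balance, for normal and for lognormal covariates. In the lognormal case, calibration at any fixed fraction of that degree can leave the confounding bias entirely uncorrected.

The feasibility question has relatives in numerical analysis. Positive quadrature of degree $k$ on equally spaced nodes needs on the order of $k^2$ nodes (see Wilson; 1970). Cohen et al. (2013) gave sufficient sample sizes for stable least squares in terms of maximal leverage, and Hayakawa et al. (2023) gave sufficient sample sizes for random positive cubature, including the Gaussian case.

Section 2 develops the general theory. Section 3 treats covariates on a box, and Section 4 treats normal and lognormal covariates. Section 5 discusses the scope of the results. Proofs are in the appendices.

## 2. Point estimation

### 2.1. Notations and basic framework

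We observe $N$ independent copies of $(T,X,Y)$, where $T$ is a binary treatment, $X\in\mathbb R^r$ has distribution $F$, and $Y=Y(T)$. The dimension $r$ is fixed. The target is $\tau=\mathbb E\{Y(1)-Y(0)\}$. Write $\pi(x)=\mathbb P(T=1\mid X=x)$ and $m_z(x)=\mathbb E\{Y(z)\mid X=x\}$, and let $\mathbb P_N$ denote the sample mean.

Let $\mathcal P_k$ be the polynomials of total degree at most $k$, a space of dimension $K=\binom{k+r}{r}$. Weights $w_1,\dots,w_N$ *balance degree $k$* if

$$\mathbb P_N[Twp(X)]=\mathbb P_N[(1-T)wp(X)]=\mathbb P_N[p(X)]\qquad\text{for all }p\in\mathcal P_k. \tag{1}$$

The calibration weights $\hat w$ minimize $\sum_iD(w_i)$ subject to (1), and the estimator is $\hat\tau_k=\mathbb P_N[(2T-1)\hat wY]$. We call an estimator *efficient* if it equals $\tau+\mathbb P_N\varphi+o_p(N^{-1/2})$, where

$$\varphi=m_1-m_0-\tau+\frac{T(Y-m_1)}{\pi}-\frac{(1-T)(Y-m_0)}{1-\pi}.$$

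Its asymptotic variance is then the bound $V_{semi}=\mathbb E\varphi^2$ of Hahn (1998). The following assumptions hold throughout.

**Assumption 1.** *$T$ and $(Y(0),Y(1))$ are independent given $X$, and $\eta\le\pi\le1-\eta$ for some $0<\eta<1/2$.*

**Assumption 2.** *The potential outcomes have finite second moments and bounded conditional variances given $X$.*

**Assumption 3.** *On some cube, $F$ dominates a positive multiple of Lebesgue measure.*

**Assumption 4.** *$D:\mathbb R\to(-\infty,\infty]$ is convex, lower semicontinuous, strictly convex where finite, and tends to infinity as $|w|\to\infty$. On a neighbourhood of $W=[1/(1-\eta),1/\eta]$ it is infinitely differentiable with $D''>0$.*

Assumption 3 holds whenever $F$ has a density that is positive and continuous at one point. Assumption 4 covers the exponential tilting, empirical likelihood, quadratic and inverse logistic distances.

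We say that $D$ has *quadratic growth* if $\liminf_{|w|\to\infty}D(w)/w^2>0$. Examples are the quadratic distance, with or without the constraint $w\ge0$, and any distance restricted to a bounded range.

For $s>0$, let $\mathcal H^s$ be the functions on $\mathbb R^r$ with bounded derivatives up to order $\lceil s\rceil-1$, those of highest order being Hölder continuous with exponent $s-\lceil s\rceil+1$.

### 2.2. The number of moments that can be balanced

When $F$ has all moments, let $u(x)$ be a basis of $\mathcal P_k$ that is orthonormal in $L^2(F)$. Define

$$\kappa_k(x)=|u(x)|^2,\qquad \zeta_k^2=\operatorname{ess\,sup}\kappa_k(X),\qquad \chi_k^2=\mathbb E\kappa_k(X)^2 .$$

Thus $\kappa_k/N$ is the population leverage and $1/\kappa_k$ is the Christoffel function. Also, $\zeta_k$ is the best constant in $\|p\|_{L^\infty(F)}\le\zeta_k\|p\|_{L^2(F)}$ for $p\in\mathcal P_k$. If the support of $F$ is unbounded, we set $\zeta_k=\infty$ for $k\geq1$. The *leverage index* of $F$ is

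$$a=\limsup_{k\to\infty}\frac{\log\zeta_k^2}{\log k}\in[r,\infty].$$

**Theorem 1.** *Let $k=\lceil N^\nu\rceil$ with $\nu>0$.*

*(a) If $\nu<1/a$, then with probability tending to one there are positive weights that balance degree $k$. They can be taken uniformly within $o_p(1)$ of the true inverse probability weights.*

*(b) If $\nu>1/a$, then for infinitely many $N$ the following event has probability greater than $1/6$: whatever the treatment assignment, no real weights with $\max_i|w_i|\le N^2$ balance degree $k$.*

Non-negative balancing weights are at most $N$, so part (b) covers them. Part (b) deduces a bound over the entire support of $F$ from the behaviour of finite samples.

### 2.3. Large sample properties

Let $\epsilon_k(f)=\inf_{p\in\mathcal P_k}\|f-p\|_{L^\infty(F)}$. For a deterministic sequence $k=k_N$, consider the condition

$$\zeta_k^2=O(N),\qquad \mathbb E\kappa_k(X)^j=o(N^{j-1})\quad\text{for some fixed integer }j\ge2. \tag{2}$$

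It holds, with $j$ large, whenever $\zeta_k^2\le N^{1-\gamma}$ for some $\gamma>0$. Put

$$\Delta_N=\epsilon_k\Big\{D'\Big(\frac1\pi\Big)\Big\}+\epsilon_k\Big\{D'\Big(\frac1{1-\pi}\Big)\Big\}+\frac{\chi_k}{N},\qquad \Gamma_N=\epsilon_k(m_0)+\epsilon_k(m_1).$$

To estimate the variance, let $\hat m_z$ be the least squares fit from $\mathcal P_k$ in arm $z$. Let $w^\dagger_i$ be $\hat w_i$ truncated to a fixed bounded interval containing $W$, and set

$$\hat V=\mathbb P_N\{\hat m_1-\hat m_0-\hat\tau_k+(2T-1)w^\dagger(Y-\hat m_T)\}^2 .$$

**Theorem 2.** *Suppose that (2) holds and that $\Delta_N$, $\Gamma_N$ and $N^{1/2}\Delta_N\Gamma_N$ tend to zero. Suppose also that $D$ has quadratic growth or that $\Delta_N=o(N^{-1/4})$. Then $\hat\tau_k$ exists with probability tending to one and is efficient, and $\hat V\to V_{semi}$ in probability.*

The usual proofs linearize around the population dual solution, which must then be controlled uniformly. We instead construct exactly balancing weights that have the dual form up to an error $\Delta_N$. Convexity forces the calibration weights to lie equally close to them.

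### 2.4. A dichotomy for covariate distributions

Our converse covers a larger class of procedures. Call $\hat\tau=\mathbb P_N[(2T-1)wY]$ a *moment estimator* if:

- the weights and a degree $\hat k$ are functions of the covariates and treatments;
- the weights balance degree $\hat k$;
- among the treated, they are a monotone function of a polynomial of degree at most $\hat k+1$.

The monotone function may depend on the covariates and treatments, and the weights may be negative. When no weights are produced, we count the error as infinite. The class contains the estimators of Chan et al. (2016), with weights $\rho'(\hat\lambda^{\top}u_K)$, for every concave $\rho$ and every outcome-free choice of $K$, when $u_K$ lists monomials in order of degree.

**Theorem 3.** *(a) Suppose $a<\infty$ and $s>(a+r)/2$, and let $k=\lceil N^\nu\rceil$ with $1/(2s)<\nu<1/(a+r)$. Then $\hat\tau_k$ is efficient whenever $\pi\in\mathcal H^s$ and $m_0,m_1$ are continuous.*

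*(b) Suppose $a=\infty$. There is an infinitely differentiable propensity score, satisfying Assumption 1 and equal to $1/2$ outside a cube, with the following property. For every moment estimator there is an outcome model, with standard normal errors and infinitely differentiable, compactly supported regressions, such that*

$$\limsup_{N\to\infty}\mathbb P(|\hat\tau-\tau|>N^{-\beta})\ge\frac1{12}\qquad\text{for every }\beta>0 .$$

Bounded support is necessary for $a<\infty$, but not sufficient. Suppose $F$ has support $[0,1]$ and $F([0,z])$ vanishes faster than every power of $z$. The polynomial $p=(1-x)^k$ has supremum one, while

$$\mathbb Ep(X)^2\le F([0,k^{-1/2}])+e^{-2\sqrt k}.$$

Hence $a=\infty$. Examples are the logit-normal distribution and the density proportional to $e^{-1/x}$. For the monomial basis, Assumptions 1–8 of Chan et al. (2016) must therefore be supplemented by a condition such as the lower bound on the density in Hirano et al. (2003).

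## 3. Covariates on a box

We now give the exact conditions in the standard setting.

**Theorem 4.** *Suppose $F$ is supported on a box, with a density bounded away from zero and infinity. Let $k=k_N\to\infty$ be deterministic, and let $s,t>0$.*

*(a) Non-negative weights balancing degree $k$ exist with probability tending to one if and only if $K=o(N^{1/2})$.*

*(b) Suppose $s+t>r$, and that $D$ has quadratic growth or $s>r/2$. With $k=\lceil N^{1/(2r)}/\log N\rceil$, the estimator $\hat\tau_k$ is efficient and $\hat V$ is consistent whenever $\pi\in\mathcal H^s$ and $m_0,m_1\in\mathcal H^t$.*

*(c) Suppose $s+t\le r$. For every $D$ and every sequence with $K=o(N^{1/2})$, there are $\pi\in\mathcal H^s$ and $m_0,m_1\in\mathcal H^t$, satisfying Assumptions 1 and 2, for which $N^{1/2}(\hat\tau_k-\tau)$ is not bounded in probability.*

The degree in part (b) does not depend on $s$ or $t$. The limit $N^{1/2}$ in part (a) comes from the corners of the box, where a polynomial of degree about $N^{1/(2r)}$ can isolate a single observation. As a result, non-negative moment calibration needs twice the total smoothness required by the best available estimators.

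## 4. Normal and lognormal covariates

Let $k_N^*$ be the largest degree that non-negative weights can balance in the sample.

**Theorem 5.** *(a) If $X$ has a non-singular normal distribution on $\mathbb R^r$, then $k_N^*/\log N\to1$ in probability.*

*(b) If $r=1$ and $\log X$ is standard normal, then $k_N^*/(2\log N)^{1/2}\to1$ in probability.*

*(c) In case (b), there are a propensity score satisfying Assumption 1, bounded outcomes with $Y(1)=Y(0)$, and a constant $c_0>0$ such that, for every $D$ and every $0<\varepsilon<1$,*

$$\max_{k\le(1-\varepsilon)(2\log N)^{1/2}}|\hat\tau_k-c_0|\to0\quad\text{in probability}.$$

*Here $c_0$ is the limit of the unadjusted difference in means.*

The constant in part (a) depends on neither the dimension nor the propensity score. Part (c) uses Stieltjes' example of a distribution that is not determined by its moments (Heyde; 1963). The additional work is to control sample calibration up to any fixed fraction of the feasible degree.

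## 5. Discussions

The negative results concern exact balance of polynomial moments, and they depend on the scale of the covariates. A single normal covariate has $a=\infty$, and so does its logistic transform, whereas its probability integral transform has $a=2$. The proof of Theorem 2 uses no special property of polynomials, so it applies to any linear sieve containing the constants.

Several cases remain open. We have not shown that $s>r/2$ is needed in Theorem 4(b) for distances of subquadratic growth. Theorem 4(c) does not cover data-driven degrees, or signed weights outside the range $K=o(N^{1/2})$. Theorem 3(b) allows both, but gives failure only along a subsequence of sample sizes. Theorem 5(c) does not cover degrees within a factor $1+o(1)$ of $k_N^*$.

## A. Asymptotic expansion of the calibration weights

Positive constants $c,C$ may change from line to line. We use three inequalities, whose constants do not depend on dimension.

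For independent centred Euclidean vectors $Z_i$ and $q\ge2$, Rosenthal's inequality (Pinelis; 1994) states that

$$\mathbb E\Big|\sum Z_i\Big|^q\le C_q\Big\{\Big(\sum\mathbb E|Z_i|^2\Big)^{q/2}+\sum\mathbb E|Z_i|^q\Big\}.$$

For independent centred symmetric matrices and an integer $n\ge1$, Mackey et al. (2014, Corollary 7.4) give

$$\mathbb E\operatorname{tr}\Big(\sum M_i\Big)^{2n}\le C_n\Big\{\operatorname{tr}\Big(\sum\mathbb EM_i^2\Big)^n+\sum\mathbb E\operatorname{tr}M_i^{2n}\Big\}. \tag{3}$$

Finally, for independent observations $O_i$, the $L^q$ norm of $\sum_{i\ne l}f_{il}(O_i,O_l)$ is at most a constant times that of $\sum_{i\ne l}f_{il}(O_i,O_l^*)$, where $O^*$ is an independent copy of the sample (de la Peña and Giné; 1999, Theorem 3.1.1).

The optimization separates over the two arms, so we work with the treated. Call $w^\circ$ a *reference function* if it takes values in $W$ and

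$$\mathbb E[\{Tw^\circ(X)-1\}p(X)]=0\qquad\text{for all }p\in\mathcal P_k .$$

It may depend on $N$. One example is $1/\pi$.

**Proposition 1.** *Assume (2), and let $w^\circ$ be a reference function.*

*(a) With probability tending to one there are balancing weights $\tilde w$ for the treated, and $\max_i|\tilde w_i-w^\circ(X_i)|=o_p(1)$.*

*(b) Put $g=D'(w^\circ)$ and $\Delta=\epsilon_k(g)+\chi_k/N$. If $\Delta\to0$, then for every bounded $m$,*

$$\mathbb P_N[(T\hat w-1)m]=\mathbb E[(Tw^\circ-1)m]+O_p\{(N^{-1/2}+\Delta)\epsilon_k(m)\}.$$

*(c) If in addition $D$ has quadratic growth or $\Delta=o(N^{-1/4})$, then $\mathbb P_N[T(\hat w-w^\circ)^2]=o_p(1)$.*

*Proof.* Let $b=1/D''(w^\circ)$, which is bounded away from zero and infinity, and let $\xi=1-Tw^\circ$. Choose a basis $v$ of $\mathcal P_k$ with $\mathbb E[Tbvv^\top]=I$. Then

$$|v|^2\le C\kappa_k,\qquad \mathbb E[vv^\top]\preceq CI,\qquad \mathbb E[\xi v]=0.$$

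Write $v_i=v(X_i)$ and $M_i=T_ib_iv_iv_i^\top-I$.

*Step 1: Gram matrices.* Split the indices into three folds $I_1,I_2,I_3$ of nearly equal size. Let $G_h=N^{-1}\sum_{i\in I_h}T_ib_iv_iv_i^\top$, and take $n=j-1$ with $j$ from (2).

We have $\mathbb EM_1^2\preceq C\,\mathbb E[\kappa_kvv^\top]$. For each unit vector $z$, Hölder's inequality gives

$$\{\mathbb E\kappa_k(v^\top z)^2\}^n\le C\,\mathbb E\kappa_k^n(v^\top z)^2.$$

Summing over an eigenbasis of $\mathbb EM_1^2$ yields $\operatorname{tr}(\mathbb EM_1^2)^n\le C\mathbb E\kappa_k^j$. Since $1\le\kappa_k\le CN$ and $K=\mathbb E\kappa_k$, we also have $\mathbb E\operatorname{tr}M_1^{2n}\le CN^{n-1}\mathbb E\kappa_k^j$. By (3),

$$\mathbb E\operatorname{tr}(G_h-\mathbb EG_h)^{2n}\le C\,\mathbb E\kappa_k^j/N^{j-1}\to0.$$

Thus $\|G_h^{-1}\|\le4$ with probability tending to one.

*Step 2: exact balance.* Define

$$d_i=\frac1{N-1}\sum_{l\ne i}\xi_lv_l^\top v_i,\qquad R=\frac1{N(N-1)}\sum_{i\ne l}M_iv_l\xi_l .$$

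Then $\mathbb P_N[Tbdv]=\mathbb P_N[\xi v]+R$. Assign each pair $(i,l)$ to a fold containing neither index, by a rule depending only on their folds. This splits $R$ as $R_1+R_2+R_3$, with $R_h$ independent of fold $h$. For $i\in I_h$, put

$$e_i=-v_i^\top G_h^{-1}R_h,\qquad \tilde w_i=w^\circ(X_i)+b_i(d_i+e_i).$$

Since $\mathbb P_N[Tbev]=-R$, these weights satisfy $\mathbb P_N[T\tilde wv]=\mathbb P_Nv$.

For fixed $z$, the centred variable $\xi v^\top z$ has variance at most $C|z|^2$ and is bounded by $CN^{1/2}|z|$. For fixed vectors $z_l$ and fixed $q\geq2$, Rosenthal's inequality therefore gives

$$\Big\|\sum_l\xi_lv_l^\top z_l\Big\|_q\le CN^{1/2}\max_l|z_l|. \tag{4}$$

Conditioning on $X_i$, we obtain $\mathbb Ed_i^{2j}\le C\mathbb E\kappa_k^j/N^j$ and $\mathbb Ed_i^4\le C\chi_k^2/N^2$.

Next decouple $N(N-1)z^\top R_h$. Given the first copy of the sample, it has the form (4). Each $z_l$ is the sum of $M_iz$ over a union of folds, with at most one term removed. Since $|M_iz|\le CN|z|$ and $\mathbb E|M_iz|^2\le CN|z|^2$, Rosenthal's inequality gives $\|\max_l|z_l|\|_q\le CN|z|$. Hence $\|z^\top R_h\|_q\le CN^{-1/2}|z|$.

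Conditioning on fold $h$ now gives $\mathbb E[e_i^{2j};\|G_h^{-1}\|\le4]\le C\mathbb E\kappa_k^j/N^j$. Summing over $i$ and using (2) shows that $\max_i(|d_i|+|e_i|)=o_p(1)$. This proves (a). By Assumption 4, $\hat w$ then exists and is unique.

Terms of $R_h$ belonging to different unordered pairs are orthogonal, so

$$\mathbb E|R_h|^2\le CN^{-2}\,\mathbb E\operatorname{tr}M_1^2\le C\chi_k^2/N^2.$$

Consequently $\mathbb P_N[Tbe^2]=\sum_hR_h^\top G_h^{-1}R_h=O_p(\chi_k^2/N^2)$.

*Step 3: comparison.* Let $p_g$ attain $\epsilon_k(g)$. Define the polynomial $\delta(x)=\lambda^\top v(x)$, where $\lambda=(N-1)^{-1}\sum_l\xi_lv_l$. Then $|\delta(X_i)-d_i|\le C\kappa_k(X_i)/N$, and (2) implies $\max_i\kappa_k(X_i)=o_p(N)$. Thus

$$\max_i|\delta(X_i)|=o_p(1),\qquad \mathbb P_N\delta^4=O_p(\chi_k^2/N^2).$$

With probability tending to one we may therefore set $\bar w_i=(D')^{-1}\{p_g(X_i)+\delta(X_i)\}$. Taylor's theorem gives $\bar w=w^\circ+b\delta+O\{\epsilon_k(g)+\delta^2\}$ at the sample points. It follows that $\mathbb P_N[T(\tilde w-\bar w)^2]=O_p(\Delta^2)$.

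We now use a projection argument of the kind in Csiszár (1975). Let

$$B(w,\bar w)=D(w)-D(\bar w)-D'(\bar w)(w-\bar w).$$

The numbers $D'(\bar w_i)$ are values of a polynomial in $\mathcal P_k$. Hence $\mathbb P_N[TB(w,\bar w)]-\mathbb P_N[TD(w)]$ is constant over balancing weights, and

$$\mathbb P_N[TB(\hat w,\bar w)]\le\mathbb P_N[TB(\tilde w,\bar w)]=O_p(\Delta^2). \tag{5}$$

Put $y=\hat w-\bar w$. Convexity and $D''>0$ near $W$ give $B(\hat w,\bar w)\ge c\min(y^2,|y|)$. Separating the terms with $|y|\le1$ from the others, we get

$$\mathbb P_N[T|y|]=O_p(\Delta),\qquad \mathbb P_N[Ty^2]=O_p(\Delta^2+N\Delta^4).$$

Under quadratic growth, $B(\hat w,\bar w)\ge cy^2$ and the term $N\Delta^4$ disappears. This proves (c).

*Step 4: expansion.* Let $f$ be $m$ minus a best approximation from $\mathcal P_k$, and write $\epsilon=\epsilon_k(m)$. By exact balance and Step 3,

$$\mathbb P_N[(T\hat w-1)m]=-\mathbb P_N[\xi f]+\lambda^\top\mathbb P_N[Tbfv]+O_p(\Delta\epsilon).$$

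The first term on the right is $\mathbb E[(Tw^\circ-1)m]+O_p(N^{-1/2}\epsilon)$. For the second, let $z=\mathbb E[Tbfv]$. Bessel's inequality gives $|z|\le C\epsilon$, so $\lambda^\top z=O_p(N^{-1/2}\epsilon)$. Finally, $|\lambda|\,|\mathbb P_N[Tbfv]-z|=O_p(\epsilon K/N)$ and $K\le\chi_k$. This proves (b). ∎

*Proof of Theorem 2.* Take $w^\circ=1/\pi$. Proposition 1(b) gives $\mathbb P_N[(T\hat w-1)m_1]=o_p(N^{-1/2})$. Given all covariates and treatments,

$$N^{1/2}\mathbb P_N[T(\hat w-1/\pi)(Y-m_1)]$$

is centred, and its variance is $o_p(1)$ by Proposition 1(c). The same holds for the controls, which proves efficiency.

The argument of Step 1 shows that the unweighted Gram matrices of $u$, in each arm and in the full sample, differ from their expectations by $o_p(1)$ in operator norm. Hence $\mathbb P_N(\hat m_z-m_z)^2=O_p(K/N+\Gamma_N^2)=o_p(1)$. Since $w^\dagger$ is bounded, Proposition 1(c) and Assumption 2 show that the expression squared in $\hat V$ differs from $\varphi$ by $o_p(1)$ in $L^2(\mathbb P_N)$. ∎

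*Proof of Theorems 1(a) and 3(a).* If $\nu<1/a$, then (2) holds, and Theorem 1(a) follows from Proposition 1(a).

For Theorem 3(a), the support lies in a box. On a box, Jackson's theorem (Timan; 1963) gives $\epsilon_k(f)=O(k^{-s})$ for $f\in\mathcal H^s$. Also $\chi_k^2\le\zeta_k^2K\le k^{a+r+o(1)}=o(N)$. Thus $\Delta_N=o(N^{-1/2})$, while $\Gamma_N\to0$ by Weierstrass' theorem. Theorem 2 applies. ∎

## B. Necessity of a finite leverage index

*Proof of Theorem 1(b).* Let $\mathcal B_N$ be the event that, for some treatment assignment, weights bounded by $N^2$ in absolute value balance degree $\lceil N^\nu\rceil$. Suppose $\mathbb P(\mathcal B_N)\ge5/6$ for all large $N$. We show that $a\le1/\nu$. The argument takes powers of a polynomial, a device familiar from the theory of Bernstein–Markov measures (Bloom et al.; 2015).

Fix a large $d$ and $p\in\mathcal P_d$. Let $Z=|p(X)|$, and let $Z_{(1)}\ge Z_{(2)}$ be its two largest sample values. For $N^\nu\ge2d$, put $n=\lfloor N^\nu/(2d)\rfloor$. On $\mathcal B_N$, balance $p^{2n}$ in the arm that does not contain the unit with value $Z_{(1)}$. This gives $Z_{(1)}^{2n}\le N^3Z_{(2)}^{2n}$, and so

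$$Z_{(1)}\le\theta_NZ_{(2)},\qquad \theta_N=\exp(6dN^{-\nu}\log N).$$

Let $z(\cdot)$ be the non-increasing quantile function of $Z$, so that $z(U)$ has the law of $Z$ for uniform $U$. Among $N$ independent uniforms, the probability that one lies below $1/(2N)$ and all others lie above $1/N$ is

$$\tfrac12(1-1/N)^{N-1}\ge1/(2e)>1/6.$$

The event $\{Z_{(1)}\ge z(1/(2N)),\ Z_{(2)}\le z(1/N)\}$ therefore intersects $\mathcal B_N$. We obtain the deterministic inequality

$$z\{1/(2N)\}\le\theta_N\,z(1/N).$$

Iterate this over $N=2^lN_0$, where $N_0=\lceil(2d\log d)^{1/\nu}\rceil$. The sum $\sum_l\log\theta_{2^lN_0}$ is bounded uniformly in $d$, so $\operatorname{ess\,sup}Z\le Cz(1/N_0)$. In particular, $F$ has bounded support. Since $z(1/N_0)^2\le N_0\mathbb EZ^2$, we conclude that $\zeta_d^2\le C(d\log d)^{1/\nu}$. ∎

The counterexamples superpose perturbations at separated scales, as in Ritov and Bickel (1990). Within the cube of Assumption 3, fix disjoint cubes $Q_l$ with decreasing sides $\ell_l\le1$. Fix a non-zero smooth function with values in $[0,1]$ and compact support in the open unit cube. For a cubic cell $A$, let $\phi_A$ be its rescaling to $A$. Put $\gamma=1/2-\eta$.

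In this appendix and the next, the counterexamples have $Y(1)=m_1(X)+\varepsilon$ and $Y(0)=\varepsilon$, where $\varepsilon$ is an independent standard normal variable.

*Proof of Theorem 3(b).* By Theorem 1(b), choose increasing sample sizes $N_l\ge2^{l^2}$ with $\mathbb P(\mathcal B_{N_l})<5/6$ for $\nu=l^{-2}$. Take them so large that $k_l=\lceil N_l^{1/l^2}\rceil\ge5r/\ell_l$. Divide $Q_l$ into cells of side $h_l=\ell_l/(5rk_l^2)$. Then $h_l\ge k_l^{-3}$, so $h_l^{2l+r}=N_l^{-o(1)}$.

Give the cells of each cube chessboard signs $\sigma_A$, and let $\omega_A$ be independent fair signs. Define

$$\pi=\frac12+\gamma\sum_lh_l^l\sum_{A\subset Q_l}\sigma_A\phi_A,\qquad m_1=\sum_lh_l^l\sum_{A\subset Q_l}\omega_A\phi_A .$$

Both series converge uniformly with all their derivatives. With $J_A=\mathbb P_N[Tw\phi_A]-\mathbb E\phi_A$, we have

$$\hat\tau-\tau=\sum_lh_l^l\sum_{A\subset Q_l}\omega_AJ_A+\mathbb P_N[(2T-1)w\varepsilon]. \tag{6}$$

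Take $N=N_l$. Outside $\mathcal B_N$, the estimator is undefined, or $\max_i|w_i|>N^2$, or $\hat k<k_l$. In the second case the last term of (6) is conditionally normal with standard deviation at least $N$. The error then exceeds one with conditional probability at least $1-1/N$.

In the third case, we claim that on two adjacent cells of $Q_l$ the treated weights are all at least 2 or all at most 2. By monotonicity, either this holds everywhere, or there is a non-zero $q\in\mathcal P_{k_l}$ with $w\ge2$ where $q>0$ and $w\le2$ where $q<0$. Markov's inequality for polynomials bounds each partial derivative of $q$ on $Q_l$ by $2k_l^2\ell_l^{-1}\max_{Q_l}|q|$. So $q$ has constant sign on the cell where $|q|$ is largest and on a neighbouring cell. This proves the claim.

The two cells have opposite signs $\sigma_A$. For one of them,

$$\sigma_AJ_A\ge\sigma_A\{\mathbb P_N[2T\phi_A]-\mathbb E\phi_A\}\ge2\gamma h_l^l\,\mathbb E\phi_A^2-\max_{A'\subset Q_l}|(\mathbb P_N-\mathbb E)[2T\phi_{A'}]| .$$

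The variances of the terms in the maximum sum to at most $4/N$, and $\mathbb E\phi_A^2\ge ch_l^r$. Thus $|J_A|\ge ch_l^{l+r}$ outside an event of vanishing probability. The weights do not depend on $\omega$. Flipping $\omega_A$ in (6) shows that $|\hat\tau-\tau|\ge ch_l^{2l+r}$ with conditional probability at least $1/2$.

Averaged over $\omega$, this error bound therefore holds with probability at least $1/12-o(1)$. By the reverse Fatou lemma, some fixed $\omega$ gives upper limit at least $1/12$. ∎

## C. Proof of Theorem 4

The orthonormal Legendre polynomial of degree $n$ on $[-1,1]$ has square at most $C\min\{n+1,(1-x^2)^{-1/2}\}$ (Szegő; 1975, Chapter 7). Rescale the box to $[-1,1]^r$. Comparison with the tensor product basis gives

$$\kappa_k(x)\le C\prod_{i=1}^rk\min\{k,(1-x_i^2)^{-1/2}\}.$$

Integration yields

$$\zeta_k^2\le Ck^{2r},\qquad \chi_k\le Ck^r(\log k)^{r/2},\qquad \mathbb E\kappa_k^3\le Ck^{4r}. \tag{7}$$

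Hence (2) holds with $j=3$ whenever $K=o(N^{1/2})$.

*Part (a).* Sufficiency follows from Proposition 1(a). For necessity, suppose $k\ge cN^{1/(2r)}$ along a subsequence. Choose an integer $n\asymp N^{1/(2r)}$ with $(r+2)n\le k$.

Rescale the box to $[0,1]^r$, and let $z$ be the average of the coordinates. Put $y=n^2z$. Then $\mathbb P(y\le v)\le Cv^r/N$ for all $v>0$, and $\mathbb P(y\le1)\ge c/N$. The Fejér kernel

$$\Phi(z)=\frac{\sin^2n\theta}{n^2\sin^2\theta},\qquad z=\sin^2\theta,$$

is a polynomial of degree $n-1$ in $z$. It satisfies $0\le\Phi\le1/y$, and $\Phi\ge0.4$ when $y\le1$.

Consider $p=(y-H)\Phi^{r+2}\in\mathcal P_k$, for a large constant $H$. Then $p\le-1$ when $y\le1$, and $0\le p\le y^{-r-1}$ when $y>H$. Summing over dyadic ranges gives $N\mathbb E[p;y>H]\le C/H$.

With probability bounded away from zero, one unit has $y\le1$ and all others have $y>H$. Given this event, the others contribute less than one to $\sum_ip(X_i)$ with probability at least $1/2$, if $H$ is large. Then $\mathbb P_Np<0$, although $p\ge0$ throughout the arm that lacks the exceptional unit. Non-negative balance is impossible.

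*Part (b).* By (7) and Jackson's theorem, $\Delta_N=O(k^{-s})+o(N^{-1/2})$ and $\Gamma_N=O(k^{-t})$. If $s+t>r$, then $N^{1/2}\Delta_N\Gamma_N\to0$. If $s>r/2$, then $\Delta_N=o(N^{-1/4})$. Theorem 2 applies.

*Part (c).* We choose sample sizes $N_l$ inductively, with $k_{N_l}$ increasing. Write $k=k_{N_l}$, and divide $Q_l$ into cells of side $h_l=\ell_l/(2k+2)$. There are at least $2K$ cells.

Consider coefficients $\sigma_A\in[-1,1]$ for which $f_l=\sum_{A\subset Q_l}\sigma_A\phi_A$ is orthogonal to $\mathcal P_k$ in $L^2(F)$. They form a non-empty polytope with $K$ equality constraints. At a vertex, all but at most $K$ coefficients equal $\pm1$. Choosing a vertex gives $\mathbb Ef_l^2\ge c\ell_l^r$. Set

$$\pi=\frac12+\gamma\sum_lh_l^sf_l,\qquad m_1=\sum_lh_l^tf_l .$$

The bumps have disjoint supports, so $\pi\in\mathcal H^s$ and $m_1\in\mathcal H^t$.

Let $\pi_{<l}$ retain only the terms of index less than $l$. At $N=N_l$, take $w^\circ=1/\pi_{<l}$. Then

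$$\pi w^\circ-1=2\gamma\sum_{i\ge l}h_i^sf_i .$$

This function is orthogonal to $\mathcal P_k$, so $w^\circ$ is a reference function. Moreover,

$$\mathbb E[(Tw^\circ-1)m_1]\ge2\gamma h_l^{s+t}\mathbb Ef_l^2\ge c_lk^{-s-t}=:\beta_l .$$

The terms of index less than $l$ are infinitely differentiable. Hence $\epsilon_k(g)\le C_lk^{-r}$ and $\epsilon_k(m_1)\le C_lk^{-t}$. The constants $c_l,C_l$ are determined before $N_l$ is chosen. By (7) and $k^{2r}=o(N)$,

$$(N^{-1/2}+\Delta)\epsilon_k(m_1)\le C_lk^{-r-t}(\log k)^{r/2}.$$

Now $s<r$, and $N^{1/2}k_N^{-s-t}\to\infty$ because $s+t\le r$. We can therefore take $N_l$ so large that the last bound is at most $\beta_l/l$, that $\Delta\le1/l$, and that $N_l^{1/2}\beta_l\ge l$.

Along this subsequence, Proposition 1(b) gives $N^{1/2}\mathbb P_N[(T\hat w-1)m_1]\to\infty$ in probability. The rest of the error consists of $(\mathbb P_N-\mathbb E)m_1=O_p(N^{-1/2})$ and a conditionally symmetric noise term. So $N^{1/2}(\hat\tau_k-\tau)$ exceeds any fixed constant with probability at least $1/2-o(1)$. ∎

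## D. Proof of Theorem 5

**Lemma 1.** *Suppose $K=N^{o(1)}$ and $|p(x)|\le\Lambda(x)\mathbb E|p|$ for all $p\in\mathcal P_k$. Suppose there are sets $S_N$ and a constant $\gamma>0$ such that*

$$NF(S_N^c)\to0,\qquad \mathbb E[\Lambda;S_N^c]\to0,\qquad \sup_{S_N}\Lambda\le N^{1-\gamma}.$$

*Then the conclusion of Proposition 1(a) holds for every reference function.*

*Proof.* All observations lie in $S_N$ with probability tending to one. Put $\xi=1-Tw^\circ$. When $\mathbb E|p|=1$, the variables $\xi p1_{S_N}$ and $T|p|1_{S_N}$ have absolute values and variances at most $CN^{1-\gamma}$. Their means are, respectively, $o(1)$ and at least $\eta-o(1)$.

By Bernstein's inequality, each sample mean deviates from its expectation by more than a fixed $\epsilon\in(0,1)$ with probability at most $2\exp(-c\epsilon^2N^\gamma)$. The sphere $\mathbb E|p|=1$ has a $1/N$-net of size at most $(3N)^K$. Passing to the net changes values on $S_N$ by at most $N^{-\gamma}$. Thus, uniformly over $\mathcal P_k$,

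$$|\mathbb P_N[\xi p]|\le o_p(1)\,\mathbb P_N[T|p|].$$

By the Hahn–Banach theorem, $\mathbb P_N[\xi p]=\mathbb P_N[Typ]$ for some $y$ with $\max_i|y_i|=o_p(1)$. Take $\tilde w=w^\circ+y$. ∎

**Lemma 2.** *Let $x_1>x_2>\dots>x_N$ be the sample values of one covariate, and put $\Theta=(x_1-x_2)/(x_2-x_N)$. Suppose a polynomial $q$ of degree at most $n$ is non-negative at these points, with $q(x_1)\ge\theta\sum_iq(x_i)>0$. If $(1+2\sqrt\Theta)^j>2+4/\theta$, then $k_N^*<n+j$.*

*Proof.* Let $\mathcal C_j$ be the Chebyshev polynomial of degree $j$ for $[x_N,x_2]$. It is bounded by one on that interval, and

$$\mathcal C_j(x_1)\ge\tfrac12(1+2\sqrt\Theta)^j>1+2/\theta.$$

So $q(1-\mathcal C_j)$ is non-negative at $x_2,\dots,x_N$ and has a negative sample sum. The arm that lacks $x_1$ cannot balance it with non-negative weights. ∎

Write $L=\log N$ and fix $0<\varepsilon<1$. We use two classical facts about the largest values $Z_{(1)}>Z_{(2)}$ of a standard normal sample. First, $Z_{(1)}^2=2L-\log L+O_p(1)$. Second, $L^{1/2}(Z_{(1)}-Z_{(2)})$ converges in law to a positive variable.

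*Part (a), lower bound.* By affine invariance, take $X$ standard normal. Let $k=\lfloor(1-\varepsilon)L\rfloor$. Mehler's formula for Hermite polynomials gives, for $0<\varrho<1$,

$$\kappa_k(x)\le\varrho^{-k}(1-\varrho^2)^{-r/2}\exp\{\varrho|x|^2/(1+\varrho)\}. \tag{8}$$

For $p\in\mathcal P_k$, put $f=pe^{-|x|^2/2}$, and take norms with respect to Lebesgue measure. Rescaling gives $p(x)^2\le C\kappa_k(\sqrt2x)\|f\|_2^2$. With $\varrho=1-1/k$ in (8), we get $\|f\|_\infty^2\le Ck^{r/2}\|f\|_2^2$. Since $\|f\|_2^2\le\|f\|_\infty\|f\|_1$, it follows that $\|f\|_2\le Ck^{r/4}\mathbb E|p|$. For any fixed $\varrho$ we may therefore take

$$\Lambda(x)=C_\varrho k^{r/4}\varrho^{-k/2}\exp\{\varrho|x|^2/(1+\varrho)\}.$$

The function $\alpha(\varrho)=2\varrho/(1+\varrho)-\tfrac12(1-\varepsilon)\log\varrho$ has $\alpha(1)=1$ and $\alpha'(1)=\varepsilon/2$. Choose $\varrho<1$ with $\alpha(\varrho)=1-2\gamma<1$, and let $S_N=\{|x|^2\le(2+\gamma)L\}$. Then $\Lambda\le N^{1-\gamma}$ on $S_N$ for large $N$. The two tail conditions of Lemma 1 follow by Gaussian integration, because $\varrho/(1+\varrho)<1/2$. Hence $k_N^*\ge k$ with probability tending to one.

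*Part (a), upper bound.* It suffices to consider one coordinate. Let $H_i$ be the orthonormal Hermite polynomials, and let $n=\lceil(1+\varepsilon)L/2\rceil$. For $x>0$, their generating function gives

$$\sum_{i\ge0}P_i^{1/2}H_i(x)=e^{x^2/4},$$

where $P_i$ are the Poisson probabilities with mean $x^2/4$. Cramér's bound states that $|H_i(x)|\le Ce^{x^2/4}$. Also $\sum_{i>n}P_i^{1/2}\to0$ uniformly over $x^2\le2L$. By Cauchy–Schwarz, $\kappa_n(x)\ge\{1-o(1)\}e^{x^2/2}$ in that range. Thus $\kappa_n(x_1)\ge N/L$ with probability tending to one.

Take

$$q(x)=\Big\{\sum_{i\le n}H_i(x)H_i(x_1)\Big\}^2\Big/\kappa_n(x_1).$$

Then $q(x_1)=\kappa_n(x_1)$ and $\sum_iq(x_i)\le\sum_i\kappa_n(x_i)=O_p(NL)$. With probability tending to one, Lemma 2 applies with $\theta=L^{-3}$, $\Theta\ge L^{-3/2}$ and $j=\lceil\varepsilon L\rceil$. It gives $k_N^*\le(1+2\varepsilon)L+3$.

*Part (b).* Put $Z=\log X$, and write $p=\sum_{i\le k}c_ie^{iZ-i^2/2}$. With $\iota=\sqrt{-1}$,

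$$\mathbb E[pe^{\iota\omega Z}]=e^{-\omega^2/2}\sum_ic_ie^{\iota i\omega}.$$

Fourier inversion over one period gives $|c_i|\le C\mathbb E|p|$. We may therefore take $\Lambda=C\sum_{i\le k}e^{iZ-i^2/2}$.

Let $k=\lfloor(1-\varepsilon)\sqrt{2L}\rfloor$ and $S_N=\{Z\le\sqrt{2L}\}$. Then $NF(S_N^c)\to0$, and

$$\sup_{S_N}\Lambda\le C(k+1)N^{1-\varepsilon^2},\qquad \mathbb E[\Lambda;S_N^c]\le C(k+1)\mathbb P(Z>\varepsilon\sqrt{2L})\to0.$$

Lemma 1 gives the lower bound.

For the upper bound, let $n=\lceil\sqrt{2L}\rceil$ and $q(x)=x^ne^{-n^2/2}$. Then $\sum_iq(x_i)=O_p(N)$. With probability tending to one,

$$q(x_1)=\exp\{Z_{(1)}^2/2-(Z_{(1)}-n)^2/2\}\ge N/L,\qquad \Theta\ge Z_{(1)}-Z_{(2)}\ge L^{-3/4}.$$

Apply Lemma 2 with $\theta=L^{-2}$ and $j=\lceil\varepsilon\sqrt L\rceil$.

*Part (c).* Let $S(z)$ be the sine function rescaled to have period one. Take

$$\pi=\tfrac12+(\tfrac12-\eta)S(Z),\qquad Y(1)=Y(0)=S(Z).$$

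For every integer $i\ge0$, we have $\mathbb E[X^iS(Z)]=e^{i^2/2}\mathbb ES(Z+i)=0$. So the constant 2 is a reference function for both arms at every degree.

By Lemma 1, some weights $\tilde w=2+o_p(1)$ balance degree $\lfloor(1-\varepsilon)\sqrt{2L}\rfloor$, and hence every lower degree. The comparison in (5), with $\bar w=2$, gives $\mathbb P_N|\hat w-2|=o_p(1)$ uniformly over these degrees. Since $Y$ is bounded, $\hat\tau_k$ converges in probability, uniformly over these degrees, to

$$c_0=\mathbb E[2(2T-1)Y]=(2-4\eta)\,\mathbb ES(Z)^2>0 .$$

As $\mathbb ET=1/2$, this is also the limit of the difference in means. ∎
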